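# A Near-Quadratic Algorithm for Optimum Simultaneous Tree Mapping and Point Placement

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $G$ be a network of $n$ primitive gates whose nets may also contain fixed pins. We want to cover $G$ with cells from a fixed library, without duplicating gates, and to place the cells as points in the plane. The cost is cell area plus unweighted semi-perimeter wire length. We show that when $G$ is a tree, the *joint optimum* can be found in $O(n^2\log n)$ time, where direct dynamic programming takes cubic time. Under the Orthogonal Vectors hypothesis the exponent 2 cannot be lowered, even for a library of two cells.

We also show that, for any DAG, an optimum placement of the *unmapped* network locates every gate of a near-optimum solution to within a bin whose size is independent of $n$, provided the library contains the primitive gates. If, in addition, cell areas are within a constant factor of one another, this gives a $(1+\varepsilon)$-approximation for trees in $O(n\varepsilon^{-2}\log(1/\varepsilon))$ time, and a polynomial time approximation scheme for DAGs that obey a hereditary form of Rent's rule.

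## 1. INTRODUCTION

Let $G$ be an unmapped sub-network of a placed netlist. Technology mapping groups the nodes of $G$ into library cells, and placement positions those cells. The two decisions interact. A large cell saves area, but it forces several nodes to one point and may lengthen the wires.

On a tree, each decision alone takes linear time: mapping by tree covering [8], and placement by the DP algorithm of Chatterjee, Wei, Mishchenko and Brayton [4]. Those authors suggested combining the two in order to optimize area and wire length together. This paper determines the exponent of the combined problem, assuming a standard hypothesis, and shows that their linear run-time is attainable at the price of an arbitrarily small error.

Throughout, the library is fixed, gates are not duplicated, nets have equal weight, and cells are points that may coincide. The results are as follows.

1. On a tree, an optimum mapping and placement can be found in $O(n^2\log n)$ time (Theorem 1). As in [4], any node may also fan out to fixed pins.
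2. Under the Orthogonal Vectors hypothesis, no algorithm does this in $O(n^{2-\delta})$ time for any $\delta>0$ (Theorem 2).
3. If the primitive gates are library cells, then on every DAG one may place the unmapped network first and confine each node to a bounded bin, losing only a factor $1+\varepsilon$ (Theorem 3).
4. If cell areas are also comparable, a $(1+\varepsilon)$-approximation takes linear time on trees and polynomial time under Rent's rule, for each fixed $\varepsilon$ (Theorem 4).

Section 2 defines the problem and replaces distances by order constraints. Section 3 gives the exact algorithm, and Section 4 gives the approximation results. Sections 5 and 6 cover earlier work and applications. The appendices prove optimality and the lower bound.

## 2. THE MAPPING AND PLACEMENT PROBLEM

### 2.1 The Problem

Let $G$ be a DAG with $n$ nodes, each having at least one input. The *output net* of a node contains the node, its fanouts in $G$, and possibly some fixed pins. An *input net* contains at least one fixed pin and the nodes of $G$ that it feeds. Only the bounding rectangle of the fixed pins of a net matters, so we keep two opposite corners of it. Nodes and fixed pins are both called *terminals*.

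We call $G$ a *tree* if its nodes form a rooted tree directed towards the root and every input net feeds exactly one node.

A placement $P$ assigns a point to each node. Its wire length $W(P)$ is the sum, over all nets, of the semi-perimeter of the bounding box of the net.

We are given a list of *matches*. A match $m$ is a connected set of nodes that one cell can implement, at a price $\mathrm{area}(m)\ge0$. A *cover* $M$ is a partition of the nodes into matches, and we assume that one exists. A placement *of $M$* is one that is constant on each match of $M$. The problem is to choose a cover and a placement of it that minimize

$$\sum_{m\in M}\mathrm{area}(m)+W(P).$$

The minimum is denoted by OPT. Any trade-off between area and wire can be expressed by scaling the areas.

We model a fixed library by a constant $b$: a match has at most $b$ nodes, and a node lies in at most $b$ matches and on at most $b$ nets. Hidden constants depend on $b$. Arithmetic operations, including rounding in Section 4, have unit cost. Distances are rectilinear.

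*Example 1:* On a line, let node $h$ read a pin at 0 and a net spanning $H=[0,1]$. Let node $h'$ read $h$ and a pin at 10. Each node alone has area 2, and the match $\{h,h'\}$ has area 3. With $h'$ at $p\in[0,10]$, the best cost is $11+\min(4,\,3+\mathrm{dist}(p,H))$. This is not convex in $p$. A sub-tree can therefore no longer be summarized by one median rectangle, as it is in [4].

### 2.2 Balanced Labelings

Fix a cover $M$ and consider the $x$-axis. A *labeling* chooses two terminals $\mathrm{lo}(e)$ and $\mathrm{hi}(e)$, possibly equal, in each net $e$. A placement *respects* the labeling if

$$x(\mathrm{lo}(e))\le x(t)\le x(\mathrm{hi}(e))\quad\text{for every net }e\text{ and terminal }t\in e. \tag{1}$$

The labeling is *balanced* if, for each $m\in M$, the number of nets with $\mathrm{hi}(e)\in m$ equals the number with $\mathrm{lo}(e)\in m$. Its *value* is

$$\sum_{e:\ \mathrm{hi}(e)\text{ fixed}}x(\mathrm{hi}(e))\;-\sum_{e:\ \mathrm{lo}(e)\text{ fixed}}x(\mathrm{lo}(e)),$$

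which does not depend on the placement.

**Lemma 1.** *If a placement of $M$ respects a balanced labeling, its wire length along the axis equals the value of the labeling. Every optimum placement of $M$ respects some balanced labeling.*

PROOF. Under (1), the wire length is $\sum_e \big(x(\mathrm{hi}(e))-x(\mathrm{lo}(e))\big)$. Balance cancels the coordinate of every cell, which proves the first claim.

Wire length is a convex function of the cell coordinates, so zero is a subgradient at an optimum. Hence each net has a probability distribution on its rightmost terminals and another on its leftmost terminals, such that every cell receives the same total mass of the two kinds.

View this as a flow. Each net has a source of supply 1 and a sink of demand 1. There is one vertex for each cell and one for all the fixed pins together. Each rightmost terminal of a net gives an arc from the net's source to the terminal's vertex, and each leftmost terminal gives an arc from its vertex to the net's sink. Flow is conserved at the cells, and therefore also at the vertex of the fixed pins. Since a feasible flow exists, an integral one exists. It selects $\mathrm{hi}(e)$ and $\mathrm{lo}(e)$ for every net. $\square$

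We may thus minimize over a cover and a balanced labeling for each axis. Positions then matter only through the inequalities (1).

## 3. THE TREE PROBLEM

### 3.1 States and Classes

Let $G$ be a tree, so that a net has at most two nodes. A *labeled match* is a match $m$ with labels, on both axes, for all nets that meet $m$, such that balance holds at $m$. A *state* of a node is a labeled match containing it. Each node has $O(1)$ states.

Let $v$ be the parent of $u$. A state $s$ of $u$ and a state $s'$ of $v$ are *compatible* if either

- $s=s'$, or
- the match of $s$ omits $v$, the match of $s'$ omits $u$, and the two states label the output net of $u$ identically.

Matches are connected. Compatible assignments of states therefore correspond exactly to covers with balanced labelings.

The inequalities (1) between $u$ and $v$ restrict the directions in which the position may change from $u$ to $v$. Let $\pi(s,s')\subseteq\{+x,-x,+y,-y\}$ be the set of permitted directions. It is empty when $s=s'$, since the two nodes then belong to one cell. Leaving a coordinate unchanged is always permitted.

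All other inequalities involve at most one node. We put them into a node cost $c_v(s,p)$, which is infinite if such an inequality fails for $v$ at $p$, or fails between two fixed pins of a net on $v$. Otherwise $c_v(s,p)$ is the sum of

- the area of the match, if $v$ is its topmost node, and
- the contributions to the two labeling values from the output net of $v$ and the input nets that feed $v$.

By Lemma 1, OPT is the minimum of $\sum_v c_v(s_v,p_v)$ over compatible states and permitted moves. Let $F_v(s,p)$ be this minimum for the sub-tree of $v$, with $v$ in state $s$ at point $p$. Then

$$F_v(s',p')=c_v(s',p')+\sum_{u\text{ child of }v}F_u^\uparrow(s',p'), \tag{2}$$

where $F_u^\uparrow(s',p')$ is the least $F_u(s,p)$ such that $s$ is compatible with $s'$ and the move from $p$ to $p'$ is permitted.

The *marks* of a sub-tree are the coordinates of the fixed pins on the nets that meet it. A set of marks divides each axis into *classes*: the marks themselves and the open intervals that remain. A *grid* for the marks is a finite product $X\times Y$ in which $X$ and $Y$ meet every class of their axis. The grid is *coarse* if each class has exactly one representative.

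An increasing bijection of an axis that fixes the marks preserves all constraints and costs. So $F_u$ and $F_u^\uparrow$ depend on a point only through its classes, and can be stored on a coarse grid. Replacing coordinates by their representatives keeps permitted moves permitted. Hence $F_u^\uparrow$ is obtained from $F_u$ by prefix and suffix minima, in time linear in the size of the grid.

Evaluating (2) at every node takes $O(n^3)$ time. The expense comes from long paths, along which a large table is rewritten many times. We treat such a path as a whole.

### 3.2 The Chain Algorithm

A *chain* $C$ is a sequence of steps $1,\dots,k$, with $O(1)$ possible states before and after each step. Step $i$ has

- a weight $w_i\ge1$ and $O(w_i)$ marks,
- sets of permitted directions $\pi_i(s,s')$, and
- a table of costs $c_i(s,s',p)$, possibly infinite, which depend on $p$ only through its classes for those marks.

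The weight of $C$ is $w=\sum_i w_i$. Its marks are those of all its steps, and $Z_C$ is a coarse grid for them.

A *trajectory* is a sequence $(s_0,p_0),\dots,(s_k,p_k)$ of states and points in the plane, in which the move from $p_{i-1}$ to $p_i$ uses only directions in $\pi_i(s_{i-1},s_i)$. Its cost is $\sum_i c_i(s_{i-1},s_i,p_i)$. Its *freedom* is the set $A=\bigcup_i\pi_i(s_{i-1},s_i)$.

We say that $A$ *admits* a pair $(\xi,\xi')$ of $x$-coordinates if

$$(\xi<\xi'\text{ and }{+x}\in A),\quad\text{or}\quad(\xi>\xi'\text{ and }{-x}\in A),\quad\text{or}\quad\{+x,-x\}\subseteq A.$$

A trajectory is *loose* on the $x$-axis if its freedom admits the pair formed by its first and last $x$-coordinates. Equivalently, its $x$-coordinate is not constant or its freedom contains both $+x$ and $-x$. The same definitions apply to $y$.

A trajectory has *type* $\tau\subseteq\{x,y\}$ if it is loose on the axes in $\tau$ and constant on the others. Every trajectory has at least one type.

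Tables are now indexed by a state, a set of directions and a grid point. Define the operator $K_C^\tau$ by

$$(K_C^\tau F)(s',A',p')=\min\big(F(s,A_0,p)+\mathrm{cost}(\gamma)\big).$$

The minimum is over all indices $(s,A_0,p)$ and all trajectories $\gamma$ of type $\tau$ from $(s,p)$ to $(s',p')$ whose freedom $A$ satisfies $A_0\cup A=A'$.

A *$\tau$-slice* of a grid is obtained by fixing the coordinates outside $\tau$. It is a point, a row, a column or the whole grid. The operator $K_C^\tau$ acts on each $\tau$-slice separately, and depends on the fixed coordinates only through their classes.

Split $C$ into consecutive parts $C_1,C_2,C_3$, where $C_2$ is one step and $C_1$ and $C_3$ each have weight at most $w/2$. The outer parts may be empty. On $Z_C$ define

$$L_C^\sigma=\min_{\sigma_1\cup\sigma_2\cup\sigma_3=\sigma}K_{C_3}^{\sigma_3}K_{C_2}^{\sigma_2}K_{C_1}^{\sigma_1}. \tag{3}$$

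Procedure 1 computes $K_C^\tau$ on any grid for $C$ from these coarse operators. The idea is that, along each axis, a trajectory does one of two things. If it leaves its class, its exact end coordinates are irrelevant and the table can be shrunk. If it stays in its class, its motion can be replaced by a single jump. The set $\sigma$ lists the axes treated in the first way.

**Procedure 1** APPLY$(C,\tau,F)$

**Input:** A chain $C$, a type $\tau$, and a table $F$ on a $\tau$-slice of a grid for $C$
**Output:** The table $K_C^\tau F$ on that slice

```
if τ is empty or C has at most one step then
    return the result directly (Section 3.3)

for each σ ⊆ τ do
  1. along each axis in σ, minimize F over each class of C,
     and call the result H_σ
  2. apply L_C^σ to every σ-slice of H_σ, using (3);
     if σ ≠ τ, index the result by both the incoming set A0
     and the freedom A of the trajectory in C
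  3. along each axis in σ, copy the entry of each class
     to all grid points of that class
  4. along each axis in τ \ σ, set H_σ(ξ') to the minimum of H_σ(ξ)
     over all ξ in the class of ξ' such that A admits (ξ, ξ')
end for

return the minimum over all σ, filing each pair (A0, A) under A0 ∪ A
```

**Lemma 2.** *Procedure 1 returns $K_C^\tau F$.*

The proof is in Appendix A.

### 3.3 Asymptotic Run-time

**Lemma 3.** *For a chain $C$ of weight $w$, each $K_C^\tau$ can be applied to a table on $Z_C$ in $O(w^2\log 2w)$ time.*

PROOF. First split the chain recursively. For each sub-chain, store its sorted marks and the maps from its classes to the classes of its three parts. Also store the constant-size matrix of $K^\emptyset$ at every point of its coarse grid. This matrix is the product of the matrices of the three parts. The weights halve, so the preprocessing takes $O(w^2)$ time in total.

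Now $K^\emptyset$ takes $O(1)$ time per point. The operators of a single step are prefix and suffix minima followed by an addition, so they take time linear in the slice. The same bound holds for Steps 1, 3 and 4.

Two observations limit the number of recursive calls.

First, Step 2 with $\sigma=\tau$ evaluates $L_C^\tau$ once. For $\sigma\ne\tau$, we keep $A$ apart from $A_0$ by making one evaluation for each of the 16 values of $A_0$, with the incoming set reset to $\emptyset$. This repetition affects only smaller types.

Second, we evaluate (3) by passing through the three parts in order, keeping one table for each possible union of the types chosen so far. Choosing $\sigma_i=\sigma$ gives the union $\sigma$, whatever came before. So $K_{C_i}^{\sigma}$ is applied only once, to the minimum of the current tables. Operators of smaller type are applied $O(1)$ times.

Let $t_j(w)$ bound the time to apply $L_C^\sigma$ to one $\sigma$-slice when $|\sigma|=j$ and $C$ has weight at most $w$. The grid $Z_C$ has $O(w)$ points on each axis. Hence

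$$t_1(w)\le2t_1(w/2)+O(w),\qquad t_2(w)\le2t_2(w/2)+O(w)\,t_1(w/2)+O(w^2).$$

These give $t_1(w)=O(w\log2w)$ and $t_2(w)=O(w^2\log2w)$. $\square$

**Theorem 1.** *If $G$ is a tree, an optimum cover and placement can be found in $O(n^2\log n)$ time.*

PROOF. Join each non-leaf node to a child with the largest sub-tree, and call its other children *light*. This divides the tree into heavy paths [16], which we process from the bottom up.

A heavy path $v_1,\dots,v_k$, listed from its leaf, defines a chain. The weight $w_i$ is one plus the total size of the light sub-trees of $v_i$. The marks of step $i$ come from the nets that meet $v_i$ or those sub-trees. The permitted directions are those of the edge from $v_{i-1}$ to $v_i$, and

$$c_i(s,s',p)=c_{v_i}(s',p)+\sum_{u\text{ light child of }v_i}F_u^\uparrow(s',p)$$

when $s$ and $s'$ are compatible. Otherwise the cost is infinite. The first step starts from a dummy state that is compatible with everything and permits no move. The table of step $i$ is built in $O(w_i^2)$ time.

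Apply each $K_C^\tau$ to the zero table, and minimize over $\tau$ and the set of directions. By (2) and Lemma 2, the result is $F_{v_k}$. At the root, the smallest entry is OPT.

The weight $w$ of the chain is the size of the sub-tree of $v_k$. Consider the heavy paths with exactly $j$ light edges above them. Their sub-trees are disjoint and have at most $n/2^j$ nodes each. The sum of $w^2$ over all heavy paths is therefore at most $2n^2$, and Lemma 3 gives the time bound.

Recording the choice made at each minimum recovers the states of an optimum solution. For those states, the constraints on each axis are interval bounds at the nodes and inequalities along the edges. An upward pass computes the feasible interval of each node, and a downward pass picks the points. The resulting placement has cost OPT by Lemma 1. $\square$

### 3.4 A Lower Bound

The Orthogonal Vectors problem asks whether two lists of $N$ vectors in $\{0,1\}^d$ contain a pair, one from each list, with inner product zero. The *Orthogonal Vectors hypothesis* states that this cannot be decided in $N^{2-\delta}d^{O(1)}$ time for any $\delta>0$. It follows from the Strong Exponential Time Hypothesis [17].

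**Theorem 2.** *Under the Orthogonal Vectors hypothesis, OPT cannot be computed on trees in $O(n^{2-\delta})$ time for any $\delta>0$. This holds even if every node is a two-input AND, the library consists of AND2 with area 2 and AND3 with area 3, and every net has at most one fixed pin, with integer coordinates of magnitude $O(n^2)$.*

The proof is in Appendix B.

## 4. MAPPING WITHIN BINS

In this section $G$ is any DAG, and every single node is a match. Let $\Delta$ be an upper bound on the area added when one match is split into single nodes.

### 4.1 The Bin Theorem

Let $P_0$ be a placement of the unmapped graph with minimum wire length $W_0$. A placement of any cover is also a placement of $G$, so $W_0\le\mathrm{OPT}$.

Draw horizontal and vertical lines at spacing $g$. They divide the plane into half-open squares $(l,l+g]\times(l',l'+g]$. The *bin* $B_v$ of node $v$ is the closure of the square containing $P_0(v)$. A solution is *binned* if every node lies in its bin and the nodes of each chosen match have the same bin. To *clip* a placement is to move each node to the nearest point of its bin.

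**Lemma 4.** *Clipping never increases wire length.*

PROOF. Consider one axis. For a set $S$ of terminals, let $\mathrm{cut}(S)$ be the number of nets with terminals both inside and outside $S$. This function is submodular. Let $S_t(P)$ be the set of terminals with coordinate greater than $t$. The wire length of $P$ along the axis is $\int\mathrm{cut}(S_t(P))\,dt$.

By Lemma 1, $P_0$ respects a labeling that is balanced at every node. For every $S$,

$$\mathrm{cut}(S)\ge|\{e:\mathrm{hi}(e)\in S\}|-|\{e:\mathrm{lo}(e)\in S\}|.$$

By balance, the right side depends only on the fixed pins in $S$. Equality holds for $S=S_t(P_0)$. So $S_t(P_0)$ has the smallest cut among all sets with the same fixed pins.

Let $t$ lie strictly between consecutive lines $l$ and $l+g$. Put $S=S_t(P)$, $U=S_l(P_0)$ and $V=S_{l+g}(P_0)$. Clipping replaces $S$ by $(S\cap U)\cup V$.

The sets $S\cup U$ and $U$ have the same fixed pins. Hence $S'=S\cap U$ satisfies

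$$\mathrm{cut}(S')\le\mathrm{cut}(S)+\mathrm{cut}(U)-\mathrm{cut}(S\cup U)\le\mathrm{cut}(S).$$

The sets $S'\cap V$ and $V$ also have the same fixed pins. Hence

$$\mathrm{cut}(S'\cup V)\le\mathrm{cut}(S')+\mathrm{cut}(V)-\mathrm{cut}(S'\cap V)\le\mathrm{cut}(S').$$

Integrating over $t$ completes the proof. $\square$

**Theorem 3.** *Let $G$ be a DAG in which every single node is a match. Given $P_0$ and $g>0$, the lines can be chosen in linear time so that some binned solution costs at most*

$$\mathrm{OPT}+\frac{2\Delta}{g}W_0\;\le\;\Big(1+\frac{2\Delta}{g}\Big)\mathrm{OPT}.$$

PROOF. Call a net *crossed* if its nodes do not all have the same bin. Let $q$ be one more than twice the number of nets, and try the offsets $ig/q$, for $0\le i<q$, for the vertical lines. A net of width $\lambda$ in $P_0$ is crossed by these lines for at most $\lambda q/g+1$ offsets.

Let $z$ be the horizontal part of $W_0$ divided by $g$. By averaging, some offset crosses fewer than $z+1/2$ nets. This number is an integer, so it is at most $2z$. The offsets that cross a given net form a cyclic interval, so prefix sums find the best offset in linear time. Choose the horizontal lines in the same way. At most $2W_0/g$ nets are then crossed.

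Take an optimum solution, and split into single nodes every match whose nodes have different bins. Such a match is connected, so it contains an edge $u\to v$ with $B_u\ne B_v$. The output net of $u$ is crossed, and different matches give different nets. The area therefore grows by at most $2\Delta W_0/g$.

Now clip the placement. The nodes of each remaining match stay together, and by Lemma 4 the wire length does not grow. $\square$

### 4.2 The Approximation Algorithm

We say that $G$ obeys *Rent's rule* (after [10]) with constants $r$ and $\rho<1$ if every set of $k\ge2$ nodes can be split into two parts, each of at most $2k/3$ nodes, so that at most $rk^\rho$ nets meet both parts. Fanout need not be bounded.

**Theorem 4.** *Suppose that every single node is a match, and that all areas lie in $[a,\kappa a]$ for some $a>0$ and a constant $\kappa$. For $0<\varepsilon\le1/2$, a solution of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found*

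1. *in $O(n\varepsilon^{-2}\log(1/\varepsilon))$ time if $G$ is a tree;*
2. *in polynomial time, for fixed $\varepsilon$, $r$ and $\rho$, if $G$ obeys Rent's rule. Given $P_0$ and a recursive splitting of $G$ that meets the Rent bounds, the time is $n\cdot2^{O(\varepsilon^{-2/(1-\rho)})}$.*

PROOF. Take $\Delta=b\kappa a$ and $g=4\Delta/\varepsilon$. Compute $P_0$ by the linear time algorithm of [4] for a tree, and by linear programming otherwise. By Theorem 3, the best binned solution costs at most $(1+\varepsilon/2)\mathrm{OPT}$.

Partition the nodes into pieces of at most $s$ nodes, and let $D$ be the set of nets that meet more than one piece. Ignore these nets, find an optimum binned solution of each piece, and return the union.

To bound the error, start from the best binned solution of $G$ and split the matches that straddle pieces. As in the proof of Theorem 3, there are at most $|D|$ such matches. This gives a feasible solution of every piece. The length of an ignored net differs by at most $4g$ between any two binned placements. So the returned cost is at most

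$$(1+\varepsilon/2)\,\mathrm{OPT}+|D|(\Delta+4g).$$

We have $\mathrm{OPT}\ge an/b$ and $\Delta+4g=O(a/\varepsilon)$. It therefore suffices that $|D|\le c\,\varepsilon^2n$ for a small enough constant $c>0$.

The binned problem of a piece reduces to an ordinary one. Discard the matches whose nodes have different bins, and give each node $v$ another $b$ input nets with rectangle $B_v$. Moving $v$ a distance $\lambda$ to the nearest point of its bin saves $b\lambda$ on the new nets and costs at most $b\lambda$ on the old ones. Clipping an optimum solution of the new instance thus gives an optimum binned solution.

*Trees.* A tree of bounded degree can be divided in linear time into sub-trees of at most $s$ nodes by cutting $O(n/s)$ edges. Take $s=\Theta(\varepsilon^{-2})$ and apply Theorem 1 to each piece. The total time is $O(ns\log s)$.

*Rent's rule.* Split recursively until all pieces have at most $s$ nodes. The sets with sizes in $(s(3/2)^j,\,s(3/2)^{j+1}]$ are disjoint, so splitting them cuts at most $rn\,(s(3/2)^j)^{\rho-1}$ nets, counted with multiplicity. Summing over $j\ge0$ gives $O(ns^{\rho-1})$, and $s=\Theta(\varepsilon^{-2/(1-\rho)})$ suffices. The net sizes in a piece sum to $O(s)$, so it has $2^{O(s)}$ covers and labelings. By Lemma 1 we can solve it by trying all of them and testing balance and the inequalities (1).

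If no splitting is given, we find the pieces greedily. Apply the preceding count to the set of nodes not yet assigned. A net that meets $k\ge2$ pieces was cut $k-1\ge k/2$ times. So some nonempty set $S$ of at most $s$ unassigned nodes shares only $O(|S|s^{\rho-1})$ nets with the other unassigned nodes. Find such a set by exhaustive search, make it a piece, and repeat. This takes $n^{O(s)}$ time and again gives $|D|=O(ns^{\rho-1})$. $\square$

**Remark.** The instances of Theorem 2 have integer optima of size $O(n^3)$. Under the same hypothesis, the dependence on $1/\varepsilon$ in part 1 therefore cannot be made polylogarithmic.

## 5. RELATED WORK

The closest work is [4], which places a tree of given structure and proposes the combination with mapping. Fischer and Paterson [5] had earlier placed weighted trees with fixed leaves in $O(n\log n)$ time. Both methods depend on convexity, which the choice of a cover destroys.

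The standard remedy is to combine tree covering [8] with a table over the Hanan grid [6]. This gives the $O(n^3)$ bound of Section 3.1, and we know of no better earlier bound for the present objective.

Exact simultaneous algorithms exist for other objectives. Lou, Salek and Pedram [13] map a tree and arrange its cells in one row so as to minimize gate and routing area. Liu, Shelar and Hu [12] map and place a tree for minimum delay. Pedram and Bhat [14] guide a mapper by a placement of the unmapped network. That approach is a heuristic, and Theorem 3 gives a worst-case guarantee for an idealized version of it.

Two other nonconvex placement problems are related. Kolmogorov, Pock and Rolínek [9] place a tree with nonconvex node costs on a line in $O(n^2)$ time. Casel et al. [2] give a near-quadratic algorithm for the shortest rectilinear tour through a sequence of orthogonal polygons. That problem is two-dimensional, but it has neither branching nor overlapping matches.

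Several of our tools are known. The flow behind Lemma 1 is the classical dual of rectilinear location [1], and the description by minimum cuts used in Lemma 4 goes back to Picard and Ratliff [15]. Shrinking a grid inside a recursion resembles Chan's method for Klee's measure problem [3]. Section 4 uses shifted grids [7] and separator-based approximation [11].

## 6. APPLICATIONS

Theorem 1 strengthens the iterative scheme suggested in [4]. Choose cells of a placed netlist whose primitive gates form a tree in the sense of Section 2.1, and hold everything else fixed. The tree can then be re-mapped and re-placed in one step. The current solution is among the candidates, so the combined cost never increases.

Theorem 3 bears on the order of the design flow. Wire length alone can decide positions at scales much larger than $\Delta$, the length of wire that costs as much as breaking up a cell. Mapping then needs only to adjust positions within bins. The guarantee requires $P_0$ to minimize wire length, so it does not extend to a placement that has been spread to meet density limits.

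## 7. CONCLUSIONS

With a fixed library, joint mapping and point placement of a tree takes near-quadratic time, and this exponent is optimal under the Orthogonal Vectors hypothesis. If the library contains the primitive gates and has comparable areas, any fixed accuracy is attainable in linear time on trees, and in polynomial time under Rent's rule.

These results are theoretical. The algorithms have not been implemented, and the number of states grows quickly with the size of the cells. Arbitrary net weights, gate duplication and density limits are not covered. For arbitrary weights, the flow of Lemma 1 no longer takes a bounded number of values, and we do not know whether the cubic bound can then be improved.

## 8. REFERENCES

[1] A. V. Cabot, R. L. Francis and M. A. Stary. "A network flow solution to a rectilinear distance facility location problem," *AIIE Transactions*, Vol. 2, 1970.

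[2] K. Casel, S. Kisfaludi-Bak, L. Kleist, J. S. K. Lamme, E. Oh and Y. Wang. "Touring a sequence of orthogonal polygons," arXiv:2605.07882, 2026.

[3] T. M. Chan. "Klee's measure problem made easy," In *Proc. of FOCS*, 2013.

[4] S. Chatterjee, Z. Wei, A. Mishchenko and R. Brayton. "A linear time algorithm for optimum tree placement," In *Proc. of IWLS*, 2007.

[5] M. Fischer and M. Paterson. "Optimal tree layout (preliminary version)," In *Proc. of STOC*, pages 177-189, 1980.

[6] M. Hanan. "On Steiner's problem with rectilinear distance," *SIAM J. Applied Mathematics*, Vol. 14, 1966.

[7] D. S. Hochbaum and W. Maass. "Approximation schemes for covering and packing problems in image processing and VLSI," *Journal of the ACM*, Vol. 32, 1985.

[8] K. Keutzer. "DAGON: Technology binding and local optimization by DAG matching," In *Proc. of DAC*, 1987.

[9] V. Kolmogorov, T. Pock and M. Rolínek. "Total variation on a tree," *SIAM J. Imaging Sciences*, Vol. 9, 2016.

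[10] B. S. Landman and R. L. Russo. "On a pin versus block relationship for partitions of logic graphs," *IEEE Trans. on Computers*, Vol. C-20, 1971.

[11] R. J. Lipton and R. E. Tarjan. "Applications of a planar separator theorem," *SIAM J. Computing*, Vol. 9, 1980.

[12] Y. Liu, R. S. Shelar and J. Hu. "Simultaneous technology mapping and placement for delay minimization," *IEEE Trans. on CAD*, Vol. 30, pages 416-426, 2011.

[13] J. Lou, A. Salek and M. Pedram. "An exact solution to simultaneous technology mapping and linear placement problem," In *Proc. of ICCAD*, pages 671-675, 1997.

[14] M. Pedram and N. Bhat. "Layout driven technology mapping," In *Proc. of DAC*, pages 99-105, 1991.

[15] J.-C. Picard and H. D. Ratliff. "A cut approach to the rectilinear distance facility location problem," *Operations Research*, Vol. 26, 1978.

[16] D. D. Sleator and R. E. Tarjan. "A data structure for dynamic trees," *J. Computer and System Sciences*, Vol. 26, 1983.

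[17] R. Williams. "A new algorithm for optimal 2-constraint satisfaction and its implications," *Theoretical Computer Science*, Vol. 348, 2005.

## Appendix A: Proof of Optimality

Throughout this appendix, classes refer to the marks of the whole chain $C$.

**Lemma 5.** *Let $\gamma$ be a trajectory with freedom $A$ whose first and last $x$-coordinates lie in classes $I$ and $I'$. Let $\xi\in I$ and $\xi'\in I'$. Suppose that either*

1. *the $x$-coordinates of $\gamma$ meet more than one class, or*
2. *they lie in one class and $A$ admits $(\xi,\xi')$.*

*Then the $x$-coordinates can be changed, each within its class, to give a trajectory from $\xi$ to $\xi'$ that is loose on the $x$-axis. The states, freedom, cost and $y$-coordinates are unchanged. The same holds with the axes exchanged.*

PROOF. In the first case, the longest prefix of $\gamma$ in $I$ and the longest suffix in $I'$ are disjoint. Set the coordinates in the prefix to $\xi$ and those in the suffix to $\xi'$. A move between different classes keeps its direction, and every other affected move becomes zero. The result is not constant, so it is loose.

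In the second case, stay at $\xi$ until a step permits the direction from $\xi$ to $\xi'$, move to $\xi'$, and stay there. Such a step exists if $\xi\ne\xi'$, and none is needed otherwise. The result is loose because $A$ admits $(\xi,\xi')$.

No state or class changes in either case, so the freedom and the cost are preserved. $\square$

The operator $L_C^\sigma$ minimizes over certain concatenations of three trajectories. We say that it *counts* them.

**Lemma 6.** *Every trajectory counted by $L_C^\sigma$ has type $\sigma$. Conversely, $L_C^\sigma$ counts every trajectory whose points all lie in $Z_C$ and which is non-constant on exactly the axes in $\sigma$.*

PROOF. On an axis outside $\sigma$, all three parts are constant. On an axis in $\sigma$, some part is non-constant or has both directions in its freedom. The same is then true of the whole trajectory, so it is loose.

For the converse, let $\sigma_i$ be the set of axes on which part $i$ is non-constant. That part has type $\sigma_i$, and the union of the three sets is $\sigma$. $\square$

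PROOF OF LEMMA 2. We use induction on the number of steps. The direct cases follow from the definition. In the remaining case, $Z_C$ is a grid for each of the three parts, so by induction (3) is evaluated correctly.

*Every candidate considered by the procedure is attainable.* A candidate consists of a set $\sigma\subseteq\tau$, an input point $p$, an output point $p'$, and a trajectory $\gamma$ counted by $L_C^\sigma$ between their representatives. By Lemma 6, $\gamma$ has type $\sigma$. We adjust it on each axis in turn.

- On an axis in $\sigma$, if $\gamma$ meets more than one class, apply case 1 of Lemma 5. Otherwise both its end coordinates equal the same representative. Since $\gamma$ is loose, its freedom then contains both directions and admits every pair, so case 2 applies.
- On an axis in $\tau\setminus\sigma$, the trajectory is constant, and the test in Step 4 is the condition of case 2.
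- On an axis outside $\tau$, the trajectory is constant. Move it within its class to the fixed coordinate of the slice.

This gives a trajectory of type $\tau$ from $p$ to $p'$ with the same states, freedom and cost. The returned table is therefore at least $K_C^\tau F$.

*Every trajectory is accounted for.* Let $\gamma$ have type $\tau$ and endpoints $p,p'$ in the slice. Let $\sigma$ be the set of axes on which it meets more than one class, so that $\sigma\subseteq\tau$.

Replace every coordinate of $\gamma$ by its representative. This map is nondecreasing, so the result is a trajectory with the same states, freedom and cost. It is non-constant on exactly the axes in $\sigma$, and by Lemma 6 it is counted by $L_C^\sigma$.

On the axes in $\sigma$, Steps 1 and 3 connect $p$ and $p'$ to their representatives. On an axis in $\tau\setminus\sigma$, the end coordinates of $\gamma$ lie in one class. Its freedom admits them because $\gamma$ is loose, so Step 4 includes this pair. The returned table is therefore at most $K_C^\tau F$. $\square$

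## Appendix B: Proof of the Lower Bound

Let the two lists be $\alpha_0,\dots,\alpha_{N-1}$ and $\beta_0,\dots,\beta_{N-1}$, with $N\ge2$. We build a tree of $n=O(Nd)$ two-input AND nodes. With the library of Theorem 2, a cover is a matching $\mu$ in the tree, and its area is $2n-|\mu|$.

At first we allow an input net to have a fixed rectangle $R$. If a node at $p$ reads it, the net costs $\mathrm{dist}(p,R)$ plus the semi-perimeter of $R$. We omit these known semi-perimeters. Each use of a rectangle or point is a separate net, and output nets have no fixed pins.

Let $\Lambda=2n+1$ and $\Omega=[0,(N-1)\Lambda]^2$. The shape of the tree will not depend on $\Lambda$. A *site* is a point $(i\Lambda,j\Lambda)$ with $0\le i,j<N$.

Let $H$ be the part of $\Omega$ on one closed side of a horizontal or vertical line through a site. Let $o$ be a corner of $\Omega$ in $H$, and let $o'$ be the opposite corner. A *switch* for $H$ consists of a node $h$ with inputs $o$ and $H$, and a node $h'$ with inputs $h$ and $o'$. Every other input net of the tree has the rectangle $\Omega$.

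For a site $p$, delete $h$ from every switch with $p\notin H$. Let $\nu(p)$ be the size of a maximum matching in the remaining tree.

**Lemma 7.** *If the tree has $k$ switches, then*

$$\mathrm{OPT}=2n+2k(N-1)\Lambda-\max_p\nu(p),$$

*where $p$ ranges over the sites.*

PROOF. Given $p$, put each deleted node $h$ at its corner $o$ and all other nodes at $p$. Each switch then has wire length $\mathrm{dist}(o,o')=2(N-1)\Lambda$, and no other wire costs anything. This placement is valid for every matching of the undeleted nodes, which proves the upper bound.

Now take an optimum solution, with matching $\mu$. In each switch, the path $o,h,h',o'$ has length at least $2(N-1)\Lambda$. By the upper bound, all other wires together have length at most $|\mu|\le n$.

If $hh'\in\mu$, the two nodes coincide. Those other wires then connect the root to $H$, so the root is within distance $n<\Lambda/2$ of $H$. The site $p$ nearest to the root therefore lies in $H$. This holds for every switch with $hh'\in\mu$. Since $h'$ is the only neighbor of $h$, the matching uses no node that is deleted for $p$. Thus $|\mu|\le\nu(p)$, which proves the lower bound. $\square$

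**Lemma 8.** *A tree with $O(Nd)$ nodes can be built in $O(Nd)$ time so that*

$$\nu(i\Lambda,j\Lambda)=\nu_0-\langle\alpha_i,\beta_j\rangle$$

*for all $i$ and $j$, where $\nu_0$ does not depend on $i$ or $j$.*

PROOF. We use the *leaf rule*: deleting a leaf together with its neighbor lowers the size of a maximum matching by exactly one. Every unspecified input below is an input net with rectangle $\Omega$.

Fix a coordinate $c\in\{1,\dots,d\}$, and put

$$\ell_i=2(N-i)+1-\alpha_i[c],\qquad \ell'_j=2(N-j)+1-\beta_j[c].$$

Both sequences are strictly decreasing. Create a node $z$ fed by two paths, an *$x$-arm* of $\ell_0$ nodes and a *$y$-arm* of $\ell'_0$ nodes.

For $1\le i<N$, the node of the $x$-arm at distance $\ell_i+1$ from $z$ also reads the node $h'$ of a switch for $\Omega\cap\{x\le(i-1)\Lambda\}$. Call this switch $i$. Equip the $y$-arm in the same way, using $\ell'_j$ and the $y$-axis.

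At the site $(i\Lambda,j\Lambda)$, the switches that lose $h$ are $1,\dots,i$ on the $x$-arm and $1,\dots,j$ on the $y$-arm. By the leaf rule, every switch contributes one matched edge, and each switch that has lost $h$ removes its arm node.

What remains is a set of paths. The one through $z$ has $\ell_i+\ell'_j+1$ nodes. Since $\ell_i$ is even exactly when $\alpha_i[c]=1$, and likewise for $\ell'_j$, its maximum matching has size

$$\lfloor\ell_i/2\rfloor+\lfloor\ell'_j/2\rfloor+1-\alpha_i[c]\beta_j[c].$$

Let $f(i)$ be the size of a maximum matching of the bare $x$-arm after the arm nodes of switches $1,\dots,i$ are removed. Define $f'(j)$ similarly for the $y$-arm. The component rooted at $z$ then contributes

$$2(N-1)+1+f(i)+f'(j)-\alpha_i[c]\beta_j[c].$$

Removing one node lowers a maximum matching by 0 or 1, so $f(t-1)-f(t)\in\{0,1\}$. For each $t$ where this difference is 1, add a separate component consisting of a switch for $\Omega\cap\{x\ge t\Lambda\}$. It contributes 1 if $i\ge t$ and 0 otherwise. Together these components contribute $f(0)-f(i)$, which cancels the dependence on $f(i)$. Cancel $f'(j)$ in the same way.

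Carry out this construction for every $c$. Finally, give each component a new parent whose other input is a new leaf node, and join these parents by any binary tree. The leaf rule removes all the new parents and separates the components again. The joining nodes therefore add only a constant. Summing over $c$ proves the formula. $\square$

PROOF OF THEOREM 2. The constant $\nu_0=\nu(0,0)+\langle\alpha_0,\beta_0\rangle$ can be computed in linear time. By Lemmas 7 and 8, OPT then determines $\min_{i,j}\langle\alpha_i,\beta_j\rangle$.

It remains to remove the rectangles. Replace each rectangular input $R$ by a node $u$ with two children, each of which reads two opposite corners of $R$. Let the node that reads $u$ be at $p$.

The new wires have total length at least $\mathrm{dist}(p,R)$ plus twice the semi-perimeter of $R$. At most one new edge can be matched, because every new edge contains $u$. Both bounds are attained by putting the three new nodes at the point of $R$ nearest to $p$ and matching $u$ with a child. This choice places no restriction on the rest of the solution, so the replacement changes OPT by a known constant.

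The final tree has $O(Nd)$ nodes and meets the restrictions of the theorem. An $O(n^{2-\delta})$ algorithm for OPT, where we may assume $\delta\le1$, would therefore solve Orthogonal Vectors in $O((Nd)^{2-\delta})$ time. $\square$
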